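# A SHORT CONVERGENCE PROOF FOR NON-REPLACEMENT FUNCTION SPACE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analytical Non-Replacement Function Space Sampling (NRFS) is a Bayesian optimization rule that minimizes the predicted objective value conditioned on improvement. Its convergence theorem says that the simple regret vanishes for every objective in the reproducing kernel Hilbert space (RKHS) of the surrogate. We derive this theorem from one inequality: at every iteration, the regret is at most a constant times the kernel distance from the next query to any earlier query. The pigeonhole principle then finishes the proof. The inequality needs only orthogonal projection and two moments of a truncated Gaussian, and it holds for every continuous kernel. It also gives a convergence rate and allows hyperparameters to be refitted.

## 1 INTRODUCTION

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process (GP) to past evaluations and letting an acquisition function choose the next one. Expected Improvement (EI; Jones et al., 1998) scores a candidate by its mean improvement over the best observation. Analytical NRFS (Anonymous, 2027) uses the mean improvement *given that an improvement occurs*. Theorem 1 of that paper states that this rule drives the simple regret to zero.

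Existing convergence proofs for such rules take one of two routes. 1) They show that the algorithm eventually explores the whole design space. The NRFS paper does this through five lemmas and four properties of the acquisition function. 2) They find special iterations at which the posterior variance and the realized improvement are both small, as in Bull's (2011) analysis of EI.

Both steps can be avoided by comparing the prediction at the next query with an *earlier observation*. An earlier observation is never below the current best, so a candidate close to it can promise only a small gain. The global minimizer always promises at least a fixed fraction of the regret. Hence the queries stay apart for as long as the regret stays large, which cannot go on forever in a compact set.

Section 2 fixes the setting and reviews earlier proofs; Section 3 gives the argument; Section 4 concludes. Appendix A.1 proves the two lemmas on which the theorem rests.

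## 2 BACKGROUND

Let $\mathcal X\subset\mathbb R^d$ be compact and let $k$ be a continuous positive semidefinite kernel on $\mathcal X$, with RKHS $\mathcal H$. Write $k_x=k(x,\cdot)$, so that $f(x)=\langle f,k_x\rangle$ for $f\in\mathcal H$. The *kernel distance* satisfies

$$\|k_x-k_{x'}\|^2=k(x,x)-2k(x,x')+k(x',x').$$

Thus $x\mapsto k_x$ is continuous, and an objective $f^*\in\mathcal H$ has a minimizer $x^*$. After noise-free evaluations at $x_1,\dots,x_n$, the current best value and the simple regret are

$$Y_n^*=\min_{i\le n}f^*(x_i),\qquad r_n^{\rm reg}=Y_n^*-f^*(x^*).$$

The regret is nonnegative and nonincreasing in $n$.

Let $P_n$ be the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_n}$. The centered GP with kernel $k$ has posterior mean and standard deviation

$$\mu_n(x)=\langle f^*,P_nk_x\rangle,\qquad \sigma_n(x)=\|k_x-P_nk_x\|. \tag{1}$$

These are the usual matrix formulas, because $P_nk_x=\sum_j a_jk_{x_j}$ exactly when $\sum_j k(x_i,x_j)a_j=k(x_i,x)$ for all $i\le n$.

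Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The acquisition function, equation (17) of Anonymous (2027), is

$$\alpha_n^{\rm NRFS}(x)=\mu_n(x)-\sigma_n(x)\frac{\varphi(z)}{\Phi(z)},\qquad z=\frac{Y_n^*-\mu_n(x)}{\sigma_n(x)}. \tag{2}$$

Where $\sigma_n(x)=0$, it takes its limiting value $\min\{\mu_n(x),Y_n^*\}$. The algorithm starts from any points $x_1,\dots,x_{n_0}$ with $n_0\ge1$. For $n\ge n_0$, it takes $x_{n+1}$ to be any minimizer of (2).

**Related work.** Vazquez & Bect (2010) prove that the queries are dense for a class of acquisition functions, and Chen & Lam (2023) extend this approach beyond GPs. By **Lemma** 1 below, the class of Vazquez and Bect contains NRFS. Their theorem requires the *no-empty-ball* property: the variance at a point tends to zero only if queries approach that point. The RBF kernel lacks this property (Yarotsky, 2013, Theorem 1), so their theorem does not cover the NRFS statement. The original NRFS proof uses the same implication in its equation (33), and it computes its variance bounds for the RBF kernel only.

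The closest argument to ours is that of Bull (2011). We take from it the plan of bounding the acquisition value below at $x^*$, using $|f^*-\mu_n|\le\|f^*\|\sigma_n$, and above at $x_{n+1}$. The bound on $\sigma_n$ by a kernel distance appears in Vazquez & Bect (2010), as does the use of compactness to make the maximal gain small. The inequality behind **Lemma** 1 is classical (Birnbaum, 1942; Sampford, 1953) and is also used in the NRFS paper. Recent work obtains sharp rates for other acquisition rules from finer approximation estimates; see Wang et al. (2026) for Thompson sampling and for an account of the results on EI.

## 3 CONVERGENCE OF ANALYTICAL NRFS

### 3.1 The gain

Write $t_+=\max\{t,0\}$, and define

$$u_n=Y_n^*-\mu_n,\qquad g_n=Y_n^*-\alpha_n^{\rm NRFS},\qquad h(z)=z+\frac{\varphi(z)}{\Phi(z)}.$$

NRFS maximizes the *gain* $g_n$. By (2), the gain is $\sigma_n h(u_n/\sigma_n)$ where $\sigma_n>0$, and $(u_n)_+$ where $\sigma_n=0$.

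### 3.2 Theoretical analysis

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be compact, let $k$ be continuous and positive semidefinite, and let $f^*\in\mathcal H$. Every run of analytical NRFS satisfies $r_T^{\rm reg}\to0$ as $T\to\infty$.*

This is Theorem 1 of Anonymous (2027) without its Lipschitz assumption. The proof uses two lemmas.

**Lemma 1.** *For every real $z$, we have $z_+<h(z)\le z_++1$.*

Multiplying by $\sigma_n$ gives

$$(u_n)_+\le g_n\le (u_n)_++\sigma_n, \tag{3}$$

which also holds where $\sigma_n=0$. In particular, $g_n$ is continuous at those points too, so it attains its maximum.

Fix $B\ge\|f^*\|$ and put $c=\inf_{z\ge-B}h(z)$. Then $c>0$, since $h$ is continuous, positive, and tends to infinity as $z\to\infty$.

**Lemma 2.** *For all $1\le i\le n$ and $x\in\mathcal X$,*

$$\text{(a)}\quad r_n^{\rm reg}\le(1+B/c)\,g_n(x^*),\qquad\qquad \text{(b)}\quad g_n(x)\le(1+B)\,\|k_x-k_{x_i}\|.$$

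Part (a) says that a large regret forces a large gain at the minimizer. Part (b) says that a large gain is possible only far from every earlier query. Both lemmas are proved in Appendix A.1.

*Proof of **Theorem** 1.* Put $C=(1+B/c)(1+B)$. For $n\ge n_0$ we have $g_n(x^*)\le g_n(x_{n+1})$, so **Lemma** 2 gives

$$\boxed{\,r_n^{\rm reg}\le C\,\|k_{x_{n+1}}-k_{x_i}\|\quad\text{for every } i\le n.\,} \tag{4}$$

Given $\varepsilon>0$, use compactness to cover $\mathcal X$ by finitely many sets, say $N$, each of kernel diameter at most $\varepsilon$. Two of the queries $x_{n_0},\dots,x_{n_0+N}$ lie in the same set. Call them $x_i$ and $x_{n+1}$, with $n_0\le i\le n$. By (4), $r_T^{\rm reg}\le r_n^{\rm reg}\le C\varepsilon$ for all $T\ge n_0+N$. □

The saving over earlier proofs comes from **Lemma** 2(b), where the single vector $k_x-k_{x_i}$ controls both the mean and the variance. Bull's upper bound contains the improvement realized at the next query, so he must count both the iterations with large variance and those with large improvement. Inequality (4) has no improvement term. Vazquez and Bect pass to a cluster point, take limits of the variance, the mean and the current best, and then argue for density. Inequality (4) replaces all of these steps. The original proof's monotonicity properties, tail expansion and uniform decay of $\sigma_n$ are not needed either.

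### 3.3 Rates and scope

The following remarks are not needed for **Theorem** 1.

**Rates.** Suppose that $\|k_x-k_{x'}\|\le L|x-x'|^\gamma$, where $|\cdot|$ is the Euclidean norm and $\gamma>0$. A grid gives $N=O(\varepsilon^{-d/\gamma})$, so $r_T^{\rm reg}=O(T^{-\gamma/d})$. One may take $\gamma=1/2$ for any Lipschitz kernel and $\gamma=1$ for the RBF kernel. We neither use nor claim the separate estimate $r_T^{\rm reg}=O(\sigma_T^2(x^*))$ stated in Lemma 4 of the NRFS paper.

**Refitted hyperparameters.** Inequality (4) concerns one iteration, so the kernel may change between iterations in any data-dependent way. The proof is unchanged provided that one $B$ bounds the norm of $f^*$ in all the RKHSs used, and the kernel distances share a modulus of continuity. Appendix A.2 verifies both conditions for RBF kernels with bounded hyperparameters, when $f^*$ lies in the RKHS of the largest permitted lengthscale.

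**Prior mean.** Suppose that the GP has a continuous prior mean $m$ and that $f^*-m\in\mathcal H$. Then $\mu_n(x)=m(x)+\langle f^*-m,P_nk_x\rangle$. With $B\ge\|f^*-m\|$, **Lemma** 2 holds with $|m(x)-m(x_i)|$ added to the right side of (b). Convergence follows by choosing the cover so that $m$ also varies by at most $\varepsilon$ on each set.

**The RKHS hypothesis.** The abstract of the NRFS paper speaks of all Lipschitz objectives, while its theorem assumes $f^*\in\mathcal H$. That assumption cannot be replaced by Lipschitz continuity. Appendix A.3 gives a counterexample with a kernel that the theorem allows.

## 4 CONCLUSION & FUTURE RESEARCH

Analytical NRFS converges because it can query near an earlier point only when its regret is already small. Like the original theorem, this result concerns the closed-form rule (2) with exact observations. It does not address noisy observations or the sampling-based version of NRFS, and it would be useful to find an analogue of (4) for either.

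## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Non-replacement function space sampling for Bayesian optimization. Submission to *ICLR*, 2027.

Nachman Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

Z. W. Birnbaum. An inequality for Mill's ratio. *Annals of Mathematical Statistics*, 13(2):245–246, 1942.

Adam D. Bull. Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12:2879–2904, 2011.

Haoxian Chen and Henry Lam. Pseudo-Bayesian optimization. *arXiv:2310.09766*, 2023.

Donald R. Jones, Matthias Schonlau, and William J. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 13(4):455–492, 1998.

M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24(1):130–132, 1953.

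Emmanuel Vazquez and Julien Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11):3088–3095, 2010. arXiv:0712.3744.

Haowei Wang, Yilin Zheng, Songhao Wang, and Szu Hui Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. *arXiv:2610.19925*, 2026.

Dmitry Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 2013. arXiv:1109.1320.

## A APPENDIX

### A.1 Proof of Lemmas

#### A.1.1 Proof of **Lemma** 1

*Proof.* Put $\lambda=\varphi(z)/\Phi(z)>0$. Since $\varphi'(t)=-t\varphi(t)$, a standard normal variable conditioned to lie below $z$ has mean $-\lambda$ and second moment $1-z\lambda$. Its mean is less than $z$, so $h(z)=z+\lambda>0$. Its variance $1-\lambda h(z)$ is nonnegative, so $\lambda$ and $h(z)$ cannot both exceed $1$. Hence

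$$h(z)-z_+=\min\{h(z),\lambda\}\in(0,1].\qquad\square$$

#### A.1.2 Proof of **Lemma** 2

*Proof.* (a) Evaluate all functions at $x^*$. By (1) and the Cauchy–Schwarz inequality, $\mu_n-f^*\le B\sigma_n$. Therefore

$$0\le r_n^{\rm reg}\le u_n+B\sigma_n.$$

If $\sigma_n>0$, this shows that $u_n/\sigma_n\ge-B$, so $c\sigma_n\le g_n$. The last inequality is trivial if $\sigma_n=0$. Also $u_n\le g_n$ by (3). Substituting both bounds in the display gives (a).

(b) Put $v=k_x-k_{x_i}$. Since $P_nk_{x_i}=k_{x_i}$ and $Y_n^*\le f^*(x_i)$, equation (1) gives

$$\sigma_n(x)=\|v-P_nv\|\le\|v\|,\qquad u_n(x)\le f^*(x_i)-\mu_n(x)=-\langle f^*,P_nv\rangle\le B\|v\|.$$

By (3), $g_n(x)\le(1+B)\|v\|$. □

### A.2 RBF kernels with bounded hyperparameters

Consider the kernels

$$k^{s,\ell}(x,x')=s^2e^{-|x-x'|^2/(2\ell^2)},\qquad 0<s_-\le s\le s_+,\quad 0<\ell_-\le\ell\le\ell_+,$$

and let $f^*$ lie in the RKHS of $k^\circ=k^{1,\ell_+}$. Since $1-e^{-t}\le t$, every kernel distance in this family is at most $(s_+/\ell_-)|x-x'|$.

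To bound the norms we compare spectral densities, as Bull (2011) does. The density of $k^{s,\ell}$ is $s^2\ell^d(2\pi)^{-d/2}e^{-\ell^2|\omega|^2/2}$. With $A=s_-^{-1}(\ell_+/\ell_-)^{d/2}$, the kernel $A^2k^{s,\ell}-k^\circ$ therefore has a nonnegative spectral density and is positive semidefinite.

The inclusion theorem of Aronszajn (1950, Part I, §7) states that if $A^2k-k^\circ$ is positive semidefinite, then every $f$ in the RKHS of $k^\circ$ lies in that of $k$, with $\|f\|_k\le A\|f\|_{k^\circ}$. So $B=A\|f^*\|_{k^\circ}$ works for the whole family, and $r_T^{\rm reg}=O(T^{-1/d})$ under any refitting within these bounds.

### A.3 A Lipschitz objective on which NRFS fails

Let $\mathcal X=[0,2]$, and let $\kappa$ be an RBF kernel on $\mathbb R$. Let $\nu_x$ be the point mass at $x$ if $x\le1$, and the uniform probability measure on $[2-x,1]$ if $x>1$. In the RKHS of $\kappa$, define

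$$w_x=\int\kappa_t\,d\nu_x(t),\qquad k(x,x')=\langle w_x,w_{x'}\rangle.$$

The map $t\mapsto\kappa_t$ is bounded and Lipschitz, and $w_x=\int_0^1\kappa_{1-(x-1)s}\,ds$ for $x\ge1$. Hence $k$ is Lipschitz. It is also strictly positive definite: the measures $\nu_x$ are linearly independent, and the positive spectral density of $\kappa$ gives $\iint\kappa\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.

Take $f^*(x)=-(x-1)_+$ and start from the single point $x_1=1$. Suppose that $x_1,\dots,x_n\in[0,1]$. All observations are then zero, so the posterior mean and $Y_n^*$ vanish and $g_n=h(0)\sigma_n$. Now $\sigma_n(x)$ is the distance from $w_x$ to the span of $w_{x_1},\dots,w_{x_n}$. For $x>1$, the triangle inequality gives

$$\sigma_n(x)\le\int\sigma_n(t)\,d\nu_x(t)<\max_{t\in[0,1]}\sigma_n(t).$$

The second inequality is strict because $\sigma_n$ is continuous, vanishes at $1$, and is positive at unqueried points. Thus $x_{n+1}\in[0,1]$. By induction NRFS never leaves $[0,1]$, and $r_T^{\rm reg}=1$ for every $T$.
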